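# TWO-STAGE GRAPH-CONSTRAINED GROUP TESTING: THE WORST-CASE COST OF LIMITED CONNECTIVITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper considers zero-error group testing for up to $k$ defective vertices in a graph with $p$ vertices. A first stage tests connected pools, and a second stage tests individual vertices. The existing two-stage design uses $O(kM^2\log(p/k))$ tests on regular graphs whose degree is large relative to $k$ and the mixing time $M$. This paper determines the dependence on vertex connectivity alone. Let $L=\ln(ep/k)$ and fix $\eta>0$. For $\kappa\ge(2+\eta)k$, as $k$ and $p/k$ grow, the worst $\kappa$-connected graph requires

$$k\,L^{\,1+\ln\frac{\kappa}{\kappa-k}+o(1)}$$

tests. In the same limit, $O(kL)$ tests suffice on every $\kappa$-connected graph if and only if $\kappa=\Omega(k\log\log(p/k))$. Furthermore, the factor $M^2$ is removed under a mixing condition of weaker order than the existing one. The designs are shown to exist, and no efficient construction is claimed.

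***Index Terms*—** Graph constraints, group testing, two-stage designs, vertex connectivity.

## 1. INTRODUCTION

A group test reports whether a pool of items contains a defective one [1]. When any pool is allowed, two stages of testing identify up to $k$ defectives among $p$ items with $O(k\log(p/k))$ tests and no errors, matching the order of the counting bound [2].

In network monitoring, a pool is collected by a probe that moves along links, so it must be connected in an underlying graph. Cheraghchi et al. [3] formed such pools by random walks and obtained one-stage designs with $O(k^2M^2\log(p/k))$ tests, where $M$ is the mixing time. Sihag, Tajer, and Mitra [4, Theorem 1] reduced this to $O(kM^2\log(p/k))$ with a second stage (see also [5]). Their theorem assumes a regular graph of degree $\Omega(kM^2R)$, where $R$ is the ratio of the largest to the smallest transition probability.

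Connectivity has served as an alternative to mixing in neighboring problems. One-stage designs for defective *edges* are studied in [6, 7], and fully adaptive designs in [8]. For vertices, the strongest general guarantee that we can derive from earlier work comes from [9]: every $\kappa$-connected graph has a fractional packing of connected dominating sets of size $\Omega(\kappa/\log p)$. By Lemma 1 below, this gives $O(k\log(p/k))$ tests when $\kappa$ is a large multiple of $k\log p$. That packing bound is tight [9], so better packings cannot lower this requirement.

In this paper, we give upper and lower bounds with matching exponents for $\kappa\ge(2+\eta)k$, as $k$ and $p/k$ grow. For example, the worst $3k$-connected graph costs a factor $(\log(p/k))^{\ln(3/2)+o(1)}$ more than unconstrained testing. The overhead becomes bounded precisely when $\kappa$ reaches order $k\log\log(p/k)$. We also remove the factor $M^2$ from the bound in [4]. Our pools are connected, but they are not trajectories of the random walk in [4], and their sizes are not restricted.

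Several ingredients come from earlier work. Attaching an arbitrary pool to a connected hub appears in [6, 10], and obtaining a distribution over hubs from a minimum-cost problem appears in [11]. Lemma 2 builds on the reduction of Hind and Oellermann [12] and its combination with sampling by Cheriyan and Salavatipour [13]. Lemma 3 adapts the moat-growing idea of Goemans and Williamson [14]. The exponent arises from the growth process in Section 4.3 and the matching construction in Section 5.

## 2. NETWORK MODEL

Consider an undirected graph $\mathcal G=(V,E)$ with $|V|=p$ and an unknown defective set $\mathcal F\subseteq V$ with $|\mathcal F|\le k$. The graph is *$\kappa$-connected* if $p>\kappa$ and deleting fewer than $\kappa$ vertices leaves it connected. By Menger's theorem, any two vertices are then joined by $\kappa$ internally disjoint paths. We write $N[S]$ for $S$ together with its neighbors, and define

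$$L\triangleq\ln\frac{ep}{k},\qquad \theta\triangleq\ln\frac{\kappa}{\kappa-k}.\tag{1}$$

For $\kappa\ge2k$, we have $k/\kappa\le\theta\le\min\{2k/\kappa,\ln2\}$.

When a random walk on $\mathcal G$ is given, it moves along an edge at each step, with transition probabilities $\phi_{xy}\le\phi_{\max}$ and a stationary distribution $\boldsymbol\nu$. We let $M\ge1$ be any integer such that, from every start, the distribution after $M$ steps is within total variation distance $0.01$ of $\boldsymbol\nu$. For $p\ge50$, the mixing time in [4, Theorem 1] has this property.

## 3. TWO-STAGE GROUP TESTING FRAMEWORK

**Stage 1.** We test $m$ pools fixed in advance, each inducing a connected subgraph. A test is positive exactly when its pool meets $\mathcal F$. Vertices in no negative pool are called *candidates*.

**Stage 2.** Based on these outcomes, we test some vertices individually. Testing all candidates always suffices.

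Let $\tilde m(\mathcal G,k)$ be the smallest worst-case total number of tests among the procedures that identify every $\mathcal F$.

### 3.1. Test Structure

#### 3.1.1. Backbone Design

**Definition 1** (Backbone). *A scenario is a pair $(F,v)$ with $|F|\le k$ and $v\notin F$. A backbone is a nonempty connected set $D\subseteq V$. It serves $(F,v)$ if $D\cap F=\emptyset$ and $v\in N[D]$. We denote by $\gamma_k$ the largest number such that some random backbone serves every scenario with probability at least $\gamma_k$.*

By the minimax theorem,

$$\gamma_k=\min_\mu\max_D\ \mu\{(F,v):D\text{ serves }(F,v)\},\tag{2}$$

where $\mu$ ranges over the distributions on scenarios.

#### 3.1.2. Test Matrix Construction

**Definition 2** (Selector [2]). *The incidence matrix of a family of pools is a $(2k,k+1,p)$-selector if every set $A$ of $2k$ vertices has at least $k+1$ elements $v$ such that some pool meets $A$ in exactly $\{v\}$.*

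**Lemma 1.** *Let $p\ge2k$, $\epsilon\in(0,1)$, $\gamma>0$, and $m\ge(2e/\gamma)(2kL+\ln(1/\epsilon))$. If $\gamma_k\ge\gamma$, there is a distribution on connected pools such that, with probability at least $1-\epsilon$, $m$ independent pools leave fewer than $2k$ candidates for every $\mathcal F$. If $\gamma_{2k}\ge\gamma$, they can also be made to form a $(2k,k+1,p)$-selector.*

*Proof.* Draw an optimal random backbone $D$. Independently, let $Y$ contain each vertex with probability $1/(2k)$. The pool $D\cup(Y\cap N[D])$ is connected.

Fix disjoint $k$-sets $F$ and $U$. The events "$Y\cap(F\cup U)=\{v\}$ and $D$ serves $(F,v)$", for $v\in U$, are disjoint, and each has probability at least $\gamma/(2ek)$. Hence the pool meets $U$ and avoids $F$ with probability at least $\gamma/(2e)$. There are at most $e^{2kL}$ pairs $(F,U)$, so with probability at least $1-\epsilon$ every pair has such a pool. If there were $2k$ candidates, we could choose $F\supseteq\mathcal F$ and $U$ among them, a contradiction.

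For the selector, use the backbone for $2k$ and require it to serve $((F\cup U)\setminus\{v\},v)$. Every $k$-subset of a $2k$-set then contains an isolated vertex, so at most $k-1$ vertices are not isolated. ∎

### 3.2. Performance Guarantees

**Theorem 1** (Achievability). *For all $\eta,\delta>0$ there is a constant $C$ with the following property. If $k\ge1$ and $\mathcal G$ is $\kappa$-connected with $\kappa\ge(2+\eta)k$, there is a distribution on connected pools for which*

$$m\ge C\,L^{(1+\delta)\theta}\Big(kL+\ln\frac1\epsilon\Big)$$

*independent pools leave fewer than $2k$ candidates for every $\mathcal F$, with probability at least $1-\epsilon$. In particular, $\tilde m(\mathcal G,k)=O_{\eta,\delta}\big(kL^{1+(1+\delta)\theta}\big)$.*

**Theorem 2** (Converse). *For every $\delta\in(0,1)$ there is a constant $C$ with the following property. If $k\ge C$, $L\ge C$, and $2k\le\kappa<p$, some $\kappa$-connected graph on $p$ vertices has*

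$$\tilde m(\mathcal G,k)\ge C^{-1}kL^{1+(1-\delta)\theta}.$$

*If also $k\ge L^2$, this bound holds even when Stage 2 may test arbitrary pools.*

These theorems give the exponent in the abstract. They also give the threshold, because $L^\theta$ is bounded exactly when $\kappa=\Omega(k\ln L)$. The case $\kappa<2k$ is covered by the converse at $\kappa=2k$.

The constant $2$ in Theorem 1 cannot be lowered. Consider a ring of cliques of size $k-1$, with consecutive cliques completely joined. It is $(2k-2)$-connected. Each pool meets an arc of cliques, so some run of cliques with at least $p/(2m)$ vertices is met by identical sets of pools. If one clique of the run is entirely defective, all other vertices of the run need individual tests. Thus $\tilde m\ge\sqrt{2p}-k$.

When the graph mixes rapidly relative to its degree, the overhead is constant.

**Theorem 3** (Selector Matrix). *There is an absolute constant $C$ with the following property. If a random walk on $\mathcal G$ satisfies $1/\phi_{\max}\ge CkM\ln(2M)$, there is a distribution on connected pools for which $m\ge C(kL+\ln(1/\epsilon))$ independent pools form a $(2k,k+1,p)$-selector with probability at least $1-\epsilon$.*

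On a $d$-regular graph, $\phi_{\max}\le R/d$. Hence the condition $d=\Omega(kM^2R)$ of [4], with a sufficiently large constant, implies this hypothesis. The number of tests is smaller by a factor of order $M^2$.

## 4. ANALYSIS OF THE DESIGN

By (2), it suffices to find a good backbone for each fixed $\mu$. We first select a set $S$ that avoids $F$ and is adjacent to $v$. We connect $S$ by a subgraph that may pass through $F$ a few times, and then reroute these connections.

### 4.1. Rerouting

For a subgraph $\mathcal H$, let $\mathrm{load}_{\mathcal H}(F)\triangleq\sum_{f\in F}\deg_{\mathcal H}(f)$. If $S$ lies in one component of $\mathcal H$, we say that $(S,\mathcal H)$ *$K$-serves* $(F,v)$ when

$$S\cap F=\emptyset,\qquad v\in N[S],\qquad \mathrm{load}_{\mathcal H}(F)\le K.$$

**Lemma 2.** *Let $\mathcal G$ be $\kappa$-connected with $\kappa>2k$, and let $K\ge1$. If $(S,\mathcal H)$ $K$-serves scenarios of $\mu$-measure $\pi>0$, some backbone serves scenarios of $\mu$-measure at least $\frac\pi2(2K)^{-2k/(\kappa-2k)}$.*

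*Proof.* Condition $\mu$ on being $K$-served. We seek a connected $D\supseteq S$ that avoids $F$, and may assume $|S|\ge2$.

A tour around a spanning tree of the component of $\mathcal H$ containing $S$ visits each $f$ at most $\deg_{\mathcal H}(f)$ times. Cut the tour at its visits to $S$, and call the segments *links*. The links connect $S$. Give each link the weight $\mu(F\text{ meets it})$. These weights sum to at most $K$.

We use the following theorem of [12], as stated in [15, Theorem 1.3]. Suppose every two vertices of $S$ are joined by $\kappa$ paths that share no edge and no vertex outside $S$. Then any edge with both ends outside $S$ can be either deleted or contracted while preserving this property.

Subdivide the edges inside $S$ and apply the theorem repeatedly. Each remaining vertex outside $S$ represents a *piece*, which is an edge inside $S$ or a connected subset of $V\setminus S$. These subsets are disjoint. Call the neighbors of a piece in the reduced graph its *ends*, and discard pieces with fewer than two ends. For every nontrivial bipartition of $S$, at least $\kappa$ pieces have ends on both sides.

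Give the pieces independent exponential clocks of rate one. Starting from any partition of $S$, merge the classes containing the ends of a piece when its clock rings. Suppose there are currently $n\ge2$ classes, and the ends of piece $i$ meet $j_i$ of them. Pieces with $j_i\ge2$ have not rung, and

$$\sum_{i:j_i\ge2}(j_i-1)\ge\frac12\sum_{i:j_i\ge2}j_i\ge\frac{\kappa n}2.$$

Therefore the number $n(q)$ of classes at time $q$ satisfies

$$\mathbb E[n(q)-1]\le e^{-q\kappa/2}(n(0)-1).\tag{3}$$

Select the pieces that ring by time $q$. Then scan the links by increasing weight, keeping each link whose endpoints are not yet connected. Let $D$ consist of $S$, the selected pieces, and the kept links. It is connected.

Let $n_s(q)$ count the classes formed by the selected pieces and the links of weight at most $s$. Exactly $n_s(q)-1$ kept links have weight above $s$, so the kept weight is $\int_0^\infty(n_s(q)-1)\,ds$. At $q=0$ this is at most $K$. By (3), its expectation at time $q$ is at most $Ke^{-q\kappa/2}$. Since $F$ meets at most $k$ pieces,

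$$\mathbb E\,\mu(D\cap F=\emptyset)\ge e^{-qk}-Ke^{-q\kappa/2}.$$

For $q=2\ln(2K)/(\kappa-2k)$, the right side equals $\frac12(2K)^{-2k/(\kappa-2k)}$. ∎

### 4.2. Levels and Gates

Given vertex costs $c$, let an edge $xy$ have length $w(xy)=c(x)+c(y)$. Any edge set $B$ then has total length $w(B)=\sum_fc(f)\deg_B(f)$.

**Lemma 3.** *Let $\mathcal G$ be $\kappa$-connected with $\kappa\ge2k$, let $0<\xi\le1/8$, and let $c:V\to[k/p,2]$ satisfy $c(V)\le\kappa$. There exist:*

- *levels $\mathrm{lev}:V\to\{1,\dots,h\}$ with $h\le2L$, a root $o$, and a set of grounded vertices;*
- *for each non-grounded $x$, a set $\Gamma(x)$ of at least $(1-\xi)\kappa$ vertices of higher level, called its gates;*
- *subgraphs $\mathcal H(S)$, for $S\subseteq V$, that increase with $S$.*

*They have the following properties.*

*(i) In $\mathcal H(S)$, each grounded $x\in S$ is connected to $o$, and each other $x\in S$ is connected to every vertex of $\Gamma(x)\cap S$.*

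*(ii) If $\bar S$ contains vertices independently with probabilities at most $\sigma$, where $\sigma\kappa\ge1$, then*

$$\mathbb E\sum_{f\in V}c(f)\deg_{\mathcal H(\bar S\setminus\{f\})}(f)\le10^5(\sigma\kappa)^2/\xi.$$

*Proof.* Let $o$ have minimum cost, and put $r_t=100^tk/p$. Let $\mathrm{lev}(x)$ be the least $t\ge1$ with $c(x)\le r_{t-1}$, so that $r_{\mathrm{lev}(x)}\le10^4c(x)$. Let $h$ be the least $t$ with $r_{t-1}\ge2$. Then $h\le2+L/\ln100\le2L$. Among $\kappa$ internally disjoint paths, one has interior cost at most $1$. Hence all distances are at most $6\le r_h$.

*Step 1: a covering procedure.* We maintain an edge set $B$ and a family of *balls* $(z,\rho)$, both initially empty. Let $\mathrm{dist}_B$ denote distance when the edges of $B$ have length zero. A ball $(z,\rho)$ *covers* $y$ if $\mathrm{dist}_B(z,y)\le\rho$ and $c(y)\le\rho$.

A *merge* is possible if a walk visits the centers of two or more balls, with radii $\rho_i$, and has $\mathrm{dist}_B$-length at most $6(\sum_i\rho_i-\max_i\rho_i)$. The merge adds the edges of the walk to $B$ and keeps only one largest ball among these. It uncovers no vertex, and it does not increase

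$$\Psi\triangleq w(B)+6\sum_{\text{balls }(z,\rho)}\rho.$$

A *request* is a pair $(z,t)$ with $\mathrm{lev}(z)\le t\le h$. Start with empty sets $Z_1,\dots,Z_h$, and process the requests by increasing $t$. For each, first merge until no merge is possible, and then check these conditions:

- **(a)** $\mathrm{dist}_B(z,o)\le r_t$.
- **(b)** At least $(1-\xi)\kappa$ vertices $y$ of level above $t$ have a neighbor $y'$ with $\mathrm{lev}(y')\le t$ and $\mathrm{dist}_B(z,y')\le r_t$.
- **(c)** $\mathrm{dist}_B(z,z')\le2r_t$ for some $z'\in Z_t$.

If none holds, add $z$ to $Z_t$ and insert the ball $(z,r_t)$, which makes (c) true. Since $B$ only grows, every request satisfies one of the conditions at the end. Condition (a) always holds for $t=h$, so $Z_h=\emptyset$.

*Step 2: an insertion of radius $r=r_t$ newly covers cost at least $\xi\kappa r/100$.* Take $\kappa$ internally disjoint paths from $z$ to $o$. Stop each at its first vertex that has level above $t$ or distance above $r/2$ from $z$. Such a vertex exists because (a) fails.

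Since $\mathrm{lev}(o)\le t$ and (b) fails, fewer than $(1-\xi)\kappa$ paths stop at a level above $t$. Each remaining path has all vertex costs at most $r/100$, and ends at a distance in $(r/2,\,r/2+r/50]$. It therefore does not reach $o$. We obtain more than $\xi\kappa$ paths that are disjoint apart from $z$ and are covered by the new ball.

Suppose that on one of them the previously uncovered vertices other than $z$ have total cost below $r/100$. Since (c) fails, every old ball covering a vertex of this path has radius at most $r/100$. Follow the path from $z$. On arriving at a covered vertex, go to the center of an old ball covering it, then to the last vertex of the path covered by that ball, and continue. No ball is used twice.

Let $\Sigma$ be the sum of the radii used. Charge each traversed edge $xy$ of the path as $c(x)$ to $x$ and $c(y)$ to $y$. A ball of radius $\rho$ accounts for at most $2\rho$ in its detour and $2\rho$ at its entry and exit vertices. The vertex $z$ and the uncovered vertices account for at most $3r/100$. Thus

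$$r/2<\text{length of the walk}\le3r/100+4\Sigma.$$

It follows that $\Sigma>r/10$. The length is then at most $5\Sigma$, and the largest radius used is below $\Sigma/10$. A merge is therefore possible, which is a contradiction. This proves the claim of Step 2.

Summing over insertions, and noting that only insertions increase $\Psi$, gives

$$\sum_t|Z_t|r_t\le100/\xi,\qquad w(B)\le600/\xi.\tag{4}$$

*Step 3: gates and routes.* For the final $B$, give each request $(z,t)$ the first type among (a), (b), (c) that it satisfies. For type (a) or (c), fix a shortest path to $o$ or to one such $z'$ as its *route*. For type (b), fix $\lceil(1-\xi)\kappa\rceil$ of the vertices $y$ as its gates. The route to $y$ is a shortest path to $y'$ followed by the edge $y'y$.

For a vertex $x$, start at $(x,\mathrm{lev}(x))$. While the current request $(z,t)$ has type (c), move to $(z',t+1)$. If the final request has type (a), call $x$ grounded. Otherwise, let $\Gamma(x)$ be the gates of the final request.

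Call *active* the requests $(z,t+1)$ with $z\in Z_t$, and the requests $(x,\mathrm{lev}(x))$ with $x\in S$. Let $\mathcal H(S)$ consist of $B$ and the routes of the active requests, where a route to a gate is included only if that gate is in $S$. Monotonicity and (i) follow directly.

For (ii), note that a route to a gate $y$ is not included in $\mathcal H(\bar S\setminus\{y\})$. Hence the term $c(y)$ of its last edge is never charged to it. Beyond $w(B)$, each route of a request $(z,t)$ thus contributes at most $2r_t$. Conditional on being active, a request has at most $\sigma\kappa$ included routes in expectation. By (4), the expectation in (ii) is at most

$$\frac{600}\xi+2\sigma\kappa\Big(\frac{10^4}\xi+10^4\sigma c(V)\Big)\le\frac{10^5(\sigma\kappa)^2}\xi.\qquad∎$$

### 4.3. Proof of Theorem 1

Fix $\mu$. Apply Lemma 3 with $\xi=\min\{1/8,\delta/23\}$ and $c(x)=\mu(x\in F)+k/p$, for which $c(V)\le2k\le\kappa$.

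The guiding idea is that, below $a$ defectives, a sampling rate near $(\ln h)/(\kappa-a)$ carries a chain of gates through all the levels. We do not know $a$, so we raise the rate gradually, and only for vertices that have not yet been reached.

*The growth process.* Set

$$b=\ln\frac{2h}\xi,\qquad J=\Big\lceil\frac4\xi\Big\rceil,\qquad q_j=\frac{j\xi b}\kappa,\qquad q_*=\frac{\ln(2/\xi)}{\xi\kappa}.$$

Then $4b/\kappa\le q_J\le5b/\kappa$. Start with $S=\emptyset$. A vertex is *reached* if it is grounded or has a gate in $S$. Let $Q_j$ be the reached set after round $j$, so that $Q_0$ is the grounded set.

In round $j=1,\dots,J$, each vertex is a *seed* with probability $1-e^{-q_*}$ and a *carrier* with probability $1-e^{-q_j}$. All these coins are independent. Scan the vertices by decreasing level, and add $x$ to $S$ if either

- $x\in Q_{j-1}$ and $x$ is a seed, or
- $x\notin Q_{j-1}$, $x$ is now reached, and $x$ is a carrier.

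By Lemma 3(i), the final $S$ lies in the component of $o$ in $\mathcal H(S)$.

Fix a scenario $(F,v)$. The *clean process* uses the same coins but never adds a vertex of $F$. Denote its output by $S^F$. We also track an auxiliary non-grounded vertex $v^*$ of level $0$, which is never added and whose gates are the neighbors of $v$. If $v^*$ is reached, then $v\in N[S^F]$.

*Claim.* Let $x\in V\cup\{v^*\}$, and let $a$ be the number of vertices of $F$ with level above that of $x$. In the clean process,

$$q_j(1-4\xi)(\kappa-a)\ge b\quad\Longrightarrow\quad\mathbb P(x\notin Q_j)\le\xi.\tag{5}$$

To prove this, condition on the earlier rounds and assume $x_0=x\notin Q_{j-1}$. Given $x_i\notin Q_{j-1}$, there are two cases.

If at least $\xi\kappa$ gates of $x_i$ lie in $Q_{j-1}\setminus F$, look for a seed among them and stop. This fails with probability at most $e^{-q_*\xi\kappa}=\xi/2$.

Otherwise, the number of gates outside $Q_{j-1}\cup F$ is at least $(1-2\xi)\kappa-a\ge(1-4\xi)(\kappa-a)$, where we used $a\le\kappa/2$. Reveal their carrier coins by increasing level, and let $x_{i+1}$ be the first carrier found. All coins revealed in earlier steps belong to vertices of level at most $\mathrm{lev}(x_i)$, so the present coins are fresh. This step fails with probability at most $e^{-b}=\xi/(2h)$.

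Levels increase strictly, so there are at most $h$ steps of the second kind. If no step fails, the scan adds the seed and then $x_i,\dots,x_1$, and $x$ is reached. This proves (5). Since $(1-4\xi)(\kappa-a)\ge\kappa/4$, the condition in (5) always holds for $j=J$.

*The rates seen by defectives.* For $f\in F$, let $q(f)=q_j$ if $f\in Q_j\setminus Q_{j-1}$ in the clean process. Let $q(f)=0$ if $f$ is grounded or never reached. Let $a_f$ count the vertices of $F$ with level above that of $f$. Using the least $j$ that satisfies the condition in (5), and $1/(1-4\xi)\le1+8\xi$, we get

$$\mathbb E\,q(f)\le q_j+\xi q_J\le\frac{(1+14\xi)b}{\kappa-a_f}.$$

When $F$ is listed by decreasing level, its $i$-th element has $a_f\le i-1$. Hence $X\triangleq\sum_{f\in F}q(f)$ satisfies

$$\mathbb EX\le(1+14\xi)\,b\sum_{i=0}^{k-1}\frac1{\kappa-i}\le(1+14\xi)\,b\theta.\tag{6}$$

*The load.* Let $\bar S$ contain the vertices that are a seed or a carrier in some round. Lemma 3(ii) applies with $\sigma=J(q_*+q_J)$. Put $K_0=10^5(\sigma\kappa)^2/\xi$ and $K=2K_0/\xi$.

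Since $S^F\subseteq\bar S\setminus F$ and $\mu(f\in F)\le c(f)$, the $\mu$-average of $\mathbb E\,\mathrm{load}_{\mathcal H(S^F)}(F)$ is at most $K_0$. This expected load is therefore at most $2K_0$ for scenarios of $\mu$-measure at least $1/2$. Fix such a scenario, and let $\mathcal E$ be the event that $(S^F,\mathcal H(S^F))$ $K$-serves it. Markov's inequality and (5) for $v^*$ give $\mathbb P(\mathcal E)\ge1-2\xi$.

*Returning to the actual process.* Both $\mathcal E$ and $X$ depend only on the coins outside $F$. Given these coins, $S=S^F$ holds if no $f\in F$ is ever a seed, and no $f\in F$ is a carrier in the round in which the clean process reaches it. This has probability at least $e^{-kJq_*-X}$. By Jensen's inequality conditional on $\mathcal E$ and by (6), the pair $(S,\mathcal H(S))$ $K$-serves the scenario with probability at least

$$e^{-kJq_*}\,\mathbb P(\mathcal E)\exp\Big(-\frac{\mathbb EX}{\mathbb P(\mathcal E)}\Big)\ge\frac34e^{-kJq_*}e^{-(1+22\xi)b\theta}=\Omega_\xi\big(L^{-(1+22\xi)\theta}\big).$$

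Here we used $kJq_*=O_\xi(1)$, $e^b\le4L/\xi$, and $\theta\le1$. By averaging, one fixed pair $(S,\mathcal H(S))$ $K$-serves scenarios of $\mu$-measure $\Omega_\xi(L^{-(1+22\xi)\theta})$.

Finally, $K=O_\xi(\ln^2(2L))$ and $2k/(\kappa-2k)\le(2+4/\eta)\theta$, so

$$(2K)^{2k/(\kappa-2k)}=O_{\xi,\eta}(L^{\xi\theta}).$$

Lemma 2 and (2) give $\gamma_k=\Omega_{\eta,\delta}(L^{-(1+\delta)\theta})$. Lemma 1 completes the proof. ∎

### 4.4. Proof of Theorem 3

Write $\phi=\phi_{\max}$. We show that $\gamma_k\ge1/15$ whenever $kM\ln(2M)\phi$ is below a small absolute constant. Applying this to $2k$ and using Lemma 1 proves the theorem.

Suppose a set $W$ separates two vertices. A walk from either one meets $W$ within $M$ steps with probability at most $M|W|\phi$. The definition of $M$ gives $1-2M|W|\phi\le0.02$, so $|W|\ge0.49/(M\phi)$. Also $p>1/\phi$. Hence $\mathcal G$ is $\kappa$-connected for $\kappa=2k+\lceil2k\ln(2M)\rceil$.

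Fix $\mu$, put $c(x)=\mu(x\in F)$, and use the edge lengths $c(x)+c(y)$. Independently draw a scenario $(F,v)\sim\mu$, a root $o\sim\boldsymbol\nu$, and rate-one exponential variables $U_{t,y}$. Define

$$A=\{y:\ U_{t,y}\le\phi\ln(300M)\text{ for some }1\le t\le3M\}.$$

Each vertex lies in $A$ with probability at most $3M\phi\ln(300M)\le0.01/k$. Call $y$ *near* if $\mathrm{dist}(y,o)\le6Mc(y)$. Let $\mathcal H$ consist of the edges inside $A$ and a shortest path to $o$ from each near vertex of $A$. Let $S$ be the part of $A$ in the component of $o$.

We have $\mathbb P(A\cap F\ne\emptyset)\le0.01$. The expected load of $F$ on the added paths is at most $6M(0.01/k)c(V)\le0.06M$. Thus, with probability at least $0.93$, the set $F$ avoids $A$ and $\mathrm{load}_{\mathcal H}(F)\le M$.

We couple the walks from all starting points by exponential clocks, a standard device (see, e.g., [16]). Let $X_0=v$, and let $X_t$ be the vertex $y$ minimizing $U_{t,y}/\phi_{X_{t-1}y}$. This is the given random walk, and each minimum is a rate-one exponential. Hence $X_1,\dots,X_{3M}\in A$ with probability at least $0.99$.

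The segments of the walk on the time intervals $[M,2M]$ and $[3M,4M]$ are jointly within total variation $0.02$ of two independent stationary segments. With probability at least $0.48$, the maximum cost on the first is therefore at least that on the second. In that event, the maximum cost over $[M,4M]$ is attained at some $t\le3M$, and $\mathrm{dist}(X_t,X_{4M})\le6Mc(X_t)$.

Given $X_0,\dots,X_{3M}$, the law of $X_{4M}$ is within $0.01$ of that of $o$. So one of $X_1,\dots,X_{3M}$ is near with probability at least $0.47$. If all of them also lie in $A$, then $X_1\in S$ and $v\in N[S]$.

Altogether, $(S,\mathcal H)$ $M$-serves the scenario with probability at least $0.39$. The pair is independent of the scenario, so some fixed pair does as well. Since $2k/(\kappa-2k)\le1/\ln(2M)$, Lemma 2 and (2) give $\gamma_k\ge0.39/(2e)>1/15$. ∎

## 5. ANALYSIS OF THE CONVERSE

We now prove Theorem 2. If $\kappa>k\ln L$, then $L^\theta\le e^2$, and the counting bound $\log_2\binom pk$ on the complete graph suffices. Assume therefore that $\kappa\le k\ln L$, with $k$ and $L$ large in terms of $\delta$. In this section, set

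$$J=\Big\lceil\frac{16}\delta\Big\rceil,\quad g=\Big\lfloor\frac k{J+2}\Big\rfloor,\quad s=\Big\lceil\frac\kappa g\Big\rceil,\quad H=\Big\lfloor\frac L{\ln^3L}\Big\rfloor,\quad\theta^*=\sum_{j=0}^{J-1}\frac1{s-j}.$$

We have $g\ge k/(J+3)$, so $s\ge2J$ and $s+1\le(J+4)\kappa/k$. The function $-\ln(1-x)$ has derivative at most $2$ on $[0,1/2]$, and hence

$$1\ge\theta^*\ge-\ln\Big(1-\frac J{s+1}\Big)\ge\theta-\frac8{J+4}\cdot\frac k\kappa\ge\Big(1-\frac\delta2\Big)\theta.\tag{7}$$

### 5.1. The Graph

We arrange cliques on a rooted tree. An internal node $u$ has a clique $C_u$ divided into $N=sH$ *bundles* of $g$ vertices. It also has an age $i\in\{1,\dots,H\}$ and a set $P_u$ of $j<J$ bundles of its ancestors. The root has age $1$ and $P_u=\emptyset$. The children of $u$ are of two kinds.

- If $i<H$, each set $\Gamma$ of $s-j$ bundles of $C_u$ gives a *continuing* child, with age $i+1$ and the same set $P_u$. Its clique is completely joined to the bundles in $\Gamma\cup P_u$.
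- Each bundle $f$ of $C_u$ gives a *switching* child, with age $1$ and set $P_u\cup\{f\}$. Its clique is completely joined to $C_u$.

A node with $|P_u|=J$ is a leaf. Attaching a child to every subset is a standard set-cover gadget, related to the packing obstruction in [9]. Here it is iterated, and the persistent bundles $P_u$ produce the harmonic sum $\theta^*$.

The tree has depth at most $JH$ and at most $(2N^s)^{JH+1}=e^{o(L)}$ nodes. The internal cliques therefore use $ke^{o(L)}\le p/2$ vertices. Distribute the remaining vertices evenly among the leaf cliques, so that each has at least $ke^{L/2}$ vertices.

The root clique has more than $\kappa$ vertices, and every other vertex has at least $sg\ge\kappa$ neighbors in ancestor cliques. Adding a vertex with $\kappa$ neighbors preserves $\kappa$-connectivity, so the graph is $\kappa$-connected.

### 5.2. Informative Pools

Choose a leaf in phases $j=0,\dots,J-1$. In each phase, draw $I$ uniformly from $\{1,\dots,H\}$. Move to a uniform continuing child $I-1$ times, and then to a uniform switching child. Let $W$ be the clique of the resulting leaf $u$, and let $F_1$ be the union of the $J$ bundles in $P_u$.

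A pool is *informative* if it meets $W$ and avoids $F_1$. We claim that every connected pool $S$ satisfies

$$\mathbb P(S\text{ is informative})\le2^JH^{-\theta^*}.\tag{8}$$

If $S$ misses the root clique, it lies in the subtree of one child of the root. That child is chosen with probability at most $1/N\le H^{-\theta^*}$.

Now suppose that $S$ meets the root clique. The subtree of a continuing child of $u$ has outside neighbors only in $\Gamma\cup P_u$. Along the chosen path, the bundles of $P_u$ lie in $F_1$. Thus, in every phase, an informative pool must meet each chosen $\Gamma$ and miss the switching bundle.

Condition on the phases before phase $j$. Generate the continuing choices $\Gamma_1,\dots,\Gamma_H$ independently of $I$, where $\Gamma_H$ is an extra uniform choice at the node of age $H$. Let $\alpha_i$ be the fraction of bundles that $S$ misses at the node of age $i$. Let $E_i$ be the event that $S$ meets each of $\Gamma_1,\dots,\Gamma_{i-1}$, and put $\beta_i=\mathbb 1_{E_i}(\alpha_i-1/H)_+$.

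Given the earlier choices, $S$ misses $\Gamma_i$ with probability at least $(\alpha_i-s/N)_+^{s-j}$, and $s/N=1/H$. There is at most one first miss, so $\sum_i\mathbb E\beta_i^{s-j}\le1$. By Jensen's inequality, $S$ passes the phase with probability

$$\frac1H\sum_{i=1}^H\mathbb E[\mathbb 1_{E_i}\alpha_i]\le\frac1H+\Big(\frac1H\sum_{i=1}^H\mathbb E\beta_i^{s-j}\Big)^{1/(s-j)}\le2H^{-1/(s-j)}.$$

Multiplying over the phases proves (8).

### 5.3. Number of Tests

Consider a procedure that uses at most $\tilde m$ tests. Since $1+\theta<1.7$, we may assume $\tilde m\le kL^{1.7}$. By (8), some leaf has $m'\le2^JH^{-\theta^*}\tilde m$ informative first-stage pools. Fix this leaf.

As $X$ ranges over the $g$-subsets of $W$, the defective sets $F_1\cup X$ give at most $2^{m'}$ first-stage outcomes. Let $U$ be the union of the sets $X$ in a largest outcome class. Then $\binom{|U|}g\ge2^{-m'}\binom{|W|}g$, and so

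$$|U|\ge2^{-m'/g}|W|.\tag{9}$$

Fix $X_0$ in this class. All sets $F_1\cup X_0\cup Y$ with $Y\subseteq U\setminus X_0$ and $|Y|\le g$ have size at most $k$ and give the same first-stage outcome. A single second stage must distinguish them. With individual tests, it must test all of $U\setminus X_0$. Hence $|U|\le\tilde m+g\le2kL^{1.7}$.

If arbitrary second-stage pools are allowed, consider those that avoid $F_1\cup X_0$. On $U\setminus X_0$ they must form a $(g-1)$-disjunct matrix, meaning that no column is covered by at most $g-1$ others. Bassalygo's bound states that a $t$-disjunct matrix with $n$ columns has at least $\min\{n,\binom{t+2}2\}$ rows [17, Chapter 7]. When $k\ge L^2$, we have $\binom{g+1}2>kL^{1.7}$, so again $|U|\le\tilde m+g$.

In both cases, (9) gives $m'\ge g\log_2\big(e^{L/2}/(2L^{1.7})\big)\ge gL/2$. Using (7) and $H\ge L^{1-\delta/2}$, we conclude that

$$\tilde m\ge2^{-J-1}gLH^{\theta^*}\ge\frac{kL^{1+(1-\delta)\theta}}{2^{J+1}(J+3)}.\qquad∎$$

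## 6. CONCLUSIONS

For connected first-stage pools and individual second-stage tests, we have determined the worst-case exponent $1+\ln(\kappa/(\kappa-k))$ when $\kappa\ge(2+\eta)k$ and both $k$ and $p/k$ grow. In this limit, connectivity of order $k\log\log(p/k)$ is necessary and sufficient to guarantee the unconstrained order of tests. That order is also attained whenever $1/\phi_{\max}$ is a large multiple of $kM\ln(2M)$. Efficient sampling of the backbones, and the exact exponent for fixed $k$, are not settled here.
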